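# Lower bounds for V-cycles with few prolongation entries per row on regular hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows how a cap of $s$ entries per row on kernel preserving prolongations limits the Galerkin V-cycle. We consider the Neumann Laplacian on a $d$-dimensional cube and $\nu$ sweeps of a point smoother. The coarse bases are assumed $L^2$-stable and quasi-uniform with bounded overlap, but may be arbitrarily anisotropic. With $L$ coarse levels and mean coarsening factor $\rho^d$, every cap $s\le d$ forces a condition number of order at least $\min\{L\rho^2,\rho^4\}/\nu$. On uniform meshes, $d$ entries achieve $O(1+\rho^4/\nu)$ and $d+1$ entries achieve $O(1+\rho^2/\nu)$. For axis-aligned hierarchies with sufficiently many levels and $s\ge2$, the sharp exponent of $\rho$ is $2\lceil d/(s-1)\rceil$. On two levels, in contrast, three entries suffice in every dimension. Finally, we show that the purely auxiliary smoothed prolongation of Kogler and Schöberl, on cubic agglomerates of side at least three in three dimensions, loses a factor exponential in $L$.

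## 1 Introduction

The cost of an algebraic multigrid (AMG) method depends on the sparsity of its prolongations, and implementations commonly discard entries to control it [1, 7]. Kogler and Schöberl [11] build this restriction into their method. Their auxiliary smoothed prolongation is assembled from edge matrices and preserves the kernel under a prescribed sparsity pattern. In their three-dimensional experiments, rows built in this way are capped at four entries. Their theory, like that of [13], concerns two levels and the tentative prolongation. Their computations use V-cycles, and the iteration count for Poisson's equation rises from 13 on four levels to 37 on eight.

In this paper we ask how good a V-cycle can be under such a cap if coarse vertices and weights may be chosen freely. We treat the Neumann Laplacian on a cube, point smoothers, and *regular* hierarchies. Regularity means that each coarse basis is $L^2$-stable and is supported in convex sets of bounded overlap, comparable diameter and comparable width. Weights may be negative, and neither translation invariance nor a bound on aspect ratios is required.

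Suppose that the number of unknowns drops by a mean factor $\rho^d$ per level. For $d=3$, uniform meshes, $\nu$ smoothing sweeps and at least $\rho^4$ coarse levels, the best condition number has the following order.

| entries per row | 2 (axis-aligned hierarchies) | 3 | 4 or more |
|---|---|---|---|
| condition number | $1+\rho^6/\nu$ | $1+\rho^4/\nu$ | $1+\rho^2/\nu$ |

Thus, for one sweep, lowering the cap of [11] from four to three squares the best condition number, while raising it gains at most a constant. If the supports have bounded aspect ratio and $\rho$ exceeds a constant, three entries rule out level-independent convergence altogether.

Two-level analysis cannot detect this loss. For any scalar edge energy, a prolongation with $q$ entries per row can be truncated to three entries while its energy grows by a factor $O(q)$. This gives two-grid methods of optimal order.

That V-cycles demand more of a prolongation than two-grid methods is well known, see [12]. On structured grids, polynomial reproduction enters through the classical order conditions for grid transfers [10] and through the smoothness theory of subdivision schemes [6]. Upper bounds for linear interpolation go back to [3], aggressive coarsening is studied in [4], and [14] gives bounds polynomial in $L$ for smoothed aggregation. We know of no earlier V-cycle lower bound in terms of the row cap that allows arbitrary weights and unstructured, anisotropic coarse levels. Our starting point, Lemma 3.1, is one direction of the standard subspace correction theory [15]. The truncation combines exponential clocks [5] with the idea of averaging over singular retractions, familiar from Sobolev mappings [9].

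**Outline.** Sections 2 and 3 fix the problem and the class of methods. Section 4 contains the approximation estimates from which Section 5 derives the lower bound, followed by matching constructions. Section 6 treats truncation, and Section 7 the auxiliary smoothed prolongation.

## 2 Preliminaries

Let $d\ge2$ and $\Omega=[0,m]^d$. We take a shape-regular triangulation whose elements have diameter comparable to one, so that its number $n$ of vertices is comparable to $|\Omega|$. Let $V_0$ be the space of continuous piecewise linear functions, with hat functions $\varphi_i^0$.

**Problem 2.1.** Given a linear form $g$ with $g(1)=0$, find $u\in V_0/\mathbb R$ such that
$$a(u,v):=\int_\Omega\nabla u\cdot\nabla v\,dx=g(v)\qquad\forall v\in V_0.$$

The lower bounds of Section 5 hold on every such mesh. All constructions use integer $m$ and the *Kuhn mesh*, in which each unit cube is cut into $d!$ simplices around its main diagonal. Its stiffness matrix is a graph Laplacian on the axis-parallel edges. The weights are at most one, and equal one on edges not contained in $\partial\Omega$. Kuhn meshes whose widths differ by an integer factor are nested.

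**Notation 2.1.** We write $\|\cdot\|$ for the $L^2(\Omega)$ norm, $\operatorname{dist}$ for the corresponding distance, and $|u|_1^2=a(u,u)$. Vector valued functions, such as $X(x):=x$, are approximated componentwise. Constants $C$ and those hidden in $\lesssim$ depend only on $d$, the mesh regularity and the number $\Lambda$ of Definition 3.2.

The *width* of a convex body is the least thickness of a slab containing it.

**Lemma 2.1.** Let $B\subset\mathbb R^d$ be a convex body and $f$ a linear functional such that $f(B)$ has length $W>0$. Then $|B\cap f^{-1}(I)|\le d\,|I|\,|B|/W$ for every interval $I$.

*Proof.* Normalize $f$ to have unit gradient, and let $A$ be the largest area of a section of $B$ by a level set of $f$. The cones joining this section to a minimum and a maximum point of $f$ lie in $B$. Hence $|B|\ge AW/d$, whereas $|B\cap f^{-1}(I)|\le A|I|$. ∎

## 3 Capped Hierarchies

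**Definition 3.1 (hierarchy).** A hierarchy consists of matrices $P_\ell\in\mathbb R^{n_{\ell-1}\times n_\ell}$, $1\le\ell\le L$, with $n_0=n$ and $P_\ell\mathbf 1=\mathbf 1$. It has *cap $s$* if every row has at most $s$ nonzero entries. Its *mean coarsening ratio* is
$$\rho:=(n/n_L)^{1/(dL)}.$$
Starting from $S_i^0=\operatorname{supp}\varphi_i^0$, the coarse basis functions and their structural supports are
$$\varphi_J^\ell:=\sum_i(P_\ell)_{iJ}\varphi_i^{\ell-1},\qquad S_J^\ell:=\bigcup_{(P_\ell)_{iJ}\ne0}S_i^{\ell-1}.$$
We assume that no $\varphi_J^\ell$ is constant.

The functions $\varphi_J^\ell$ sum to one and span nested spaces $V_\ell$. Let $A_\ell$ be their Galerkin matrix and $D_\ell$ its diagonal. A coefficient vector of $v\in V_\ell$ is written $\mathbf v$.

The V-cycle solves exactly on level $L$. On each level $\ell<L$ it performs $\nu\ge1$ sweeps $\mathbf x\leftarrow\mathbf x+M_\ell^{-1}(\mathbf b-A_\ell\mathbf x)$ before the coarse correction, and $\nu$ sweeps with $M_\ell^T$ after it. We assume
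$$M_\ell+M_\ell^T-A_\ell\ge D_\ell. \tag{1}$$
This holds for Gauss–Seidel and for the $\ell_1$ smoothers of [2] used in [11]. It also holds for damped Jacobi, $M_\ell=\eta D_\ell\ge A_\ell$ with $\eta\ge1$.

The error operator $E$ on $V_0/\mathbb R$ is $a$-self-adjoint, nonnegative and singular. The condition number of the preconditioned system is therefore
$$\kappa=(1-\|E\|_a)^{-1}.$$
Throughout, we abbreviate $t:=\sqrt{\kappa\nu}\ge1$.

**Lemma 3.1.** Every $u\in V_0$ has a splitting $u=v_0+\dots+v_L$ with $v_\ell\in V_\ell$ and
$$\sum_{\ell<L}\|\mathbf v_\ell\|_{D_\ell}^2\le4t^2|u|_1^2.$$

*Proof.* Run one cycle with initial error $e=(I-E)^{-1}u$. Its corrections add up to $u$ modulo a constant, which we include in $v_L$. The squared energy norm of the error decreases by
$$|e|_1^2-|e-u|_1^2\le2a(e,u)\le2\kappa|u|_1^2.$$
A sweep with correction $\mathbf c$ accounts for $\mathbf c^T(M_\ell+M_\ell^T-A_\ell)\mathbf c\ge\|\mathbf c\|_{D_\ell}^2$ of this decrease. The coarsest solve accounts for a nonnegative amount. Let $\mathbf v_\ell$ be the sum of the $2\nu$ corrections on level $\ell$ and apply the Cauchy–Schwarz inequality. ∎

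**Definition 3.2 (regular hierarchy).** A hierarchy is *$\Lambda$-regular* if for every $\ell\ge1$ there are convex bodies $B_i^\ell$ with $S_i^\ell\subset B_i^\ell\subset\Omega$ and the following properties.

- **(R1)** Each $B_i^\ell$ meets at most $\Lambda$ of the sets $B_j^\ell$, itself included.
- **(R2)** The diameters of the $B_i^\ell$ agree up to a factor $\Lambda$, and so do their widths.
- **(R3)** For all coefficients, $\sum_i\mathbf v_i^2\|\varphi_i^\ell\|^2\le\Lambda\|\sum_i\mathbf v_i\varphi_i^\ell\|^2$.

Let $H_\ell$ be the largest diameter and $w_\ell$ the smallest width on level $\ell$. The hierarchy is *isotropic* if $H_\ell\le\Lambda w_\ell$. It is *aligned* if the $B_i^\ell$ are axis-parallel boxes whose sides, for each level and each coordinate direction, agree up to a factor $\Lambda$.

On level zero we use cubes of a fixed size around the vertices, intersected with $\Omega$. After enlarging $\Lambda$, all these properties hold there too, and $w_0$ and $H_0$ are comparable to one.

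**Remark 3.1.** The sets $B_i^\ell$ cover $\Omega$ with multiplicity at most $\Lambda$. Suppose the structural supports on level $\ell$ have diameter $O(h_\ell)$ and boundedly many meet any ball of radius $h_\ell$. Then cubes can be used, and only (R3) remains to be checked. The definition also admits semi-coarsening, and thin supports whose direction varies in space.

## 4 Approximation on Coarse Levels

In this section the hierarchy is $\Lambda$-regular. The wavelengths that the smoothers up to level $\ell$ can treat are measured by
$$\Delta_\ell:=(w_0^2+\dots+w_\ell^2)^{1/2}.$$

**Lemma 4.1.** For every $u\in H^1(\Omega)$ there are $a_0,\dots,a_{L-1}\ge0$ such that
$$\sum_ja_j^2\lesssim t^2|u|_1^2,\qquad\operatorname{dist}(u,V_\ell)\le\sum_{j<\ell}w_ja_j\quad(1\le\ell\le L).$$
In particular, $\operatorname{dist}(u,V_\ell)\lesssim t\Delta_{\ell-1}|u|_1$.

*Proof.* We first show that
$$\inf_{c\in\mathbb R}\|v-c\|\lesssim w_j\|\mathbf v\|_{D_j}\qquad\forall v\in V_j. \tag{2}$$
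Each $\varphi_i^j$ is supported in a slab of thickness at most $\Lambda w_j$. Lines in a suitable coordinate direction cross this slab within length $\sqrt d\,\Lambda w_j$.

If this length is less than $m$, the function has a zero on each such line in $\Omega$. The one-dimensional Friedrichs inequality then gives $\|\varphi_i^j\|\lesssim w_j|\varphi_i^j|_1$, and (2) follows from bounded overlap. Otherwise $m\lesssim w_j$, and (2) follows from the Poincaré inequality on $\Omega$ and $|v|_1^2\le\Lambda\|\mathbf v\|_{D_j}^2$.

Now let $u_0\in V_0$ be a Clément interpolant, so that $\|u-u_0\|+|u_0|_1\lesssim|u|_1$. Split $u_0$ by Lemma 3.1 and apply (2) to the terms with $j<\ell$. Constants belong to $V_\ell$, and the interpolation error can be absorbed in $a_0$. ∎

The next lemma bounds the longest direction of a support by the shortest directions on the preceding levels.

**Lemma 4.2.** For $1\le\ell\le L$ there holds $H_\ell\lesssim t\Delta_{\ell-1}$.

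*Proof.* Let $\chi(x)=\prod_\alpha\cos(\pi x_\alpha/2)$ on $[-1,1]^d$, extended by zero. Set
$$h=\frac{H_\ell}{4d^{3/2}\Lambda^2},\qquad U_z(x)=\chi(x/h-z),\quad z\in\mathbb Z^d.$$
Then $\sum_zU_z^2=1$ and $\sum_z|U_z|_1^2\lesssim|\Omega|/h^2$.

Fix $B=B_i^\ell$. Lemma 2.1, applied along a diameter of $B$, gives $|B\cap\operatorname{supp}U_z|\le|B|/(2\Lambda)$. For every unit vector $f\in L^2(B)$ it follows that
$$\sum_z\Big(\int_BU_zf\Big)^2\le\frac{|B|}{2\Lambda}\sum_z\int_BU_z^2f^2=\frac{|B|}{2\Lambda}.$$
By (R1), the restriction of $V_\ell$ to $B$ has dimension at most $\Lambda$. Summing over an orthonormal basis of this restriction yields
$$\sum_z\operatorname{dist}_{L^2(B)}(U_z,V_\ell)^2\ge|B|/2.$$
We sum over $i$ and use Lemma 4.1:
$$|\Omega|\lesssim\sum_z\operatorname{dist}(U_z,V_\ell)^2\lesssim t^2\Delta_{\ell-1}^2|\Omega|/h^2.\qquad∎$$

The cap enters through the next lemma. A prolongation with $s$ entries per row cannot coarsen strongly in $s$ directions and still approximate linear functions well.

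**Lemma 4.3.** There is $\theta=\theta(d,\Lambda)\in(0,1)$ with the following property. Let $P_\ell$ have cap $s\le d$, and let $\Phi:\mathbb R^d\to\mathbb R^s$ be linear. Suppose every $\Phi(B_J^\ell)$ has width at least one and every $\Phi(B_i^{\ell-1})$ has diameter at most $\theta$. Then
$$\operatorname{dist}(\Phi,V_\ell)\gtrsim|\Omega|^{1/2}.$$

*Proof.* Write $\varphi_i=\varphi_i^{\ell-1}$ and consider any
$$y=\sum_JZ_J\varphi_J^\ell=\sum_iY_i\varphi_i,\qquad Z_J\in\mathbb R^s,\quad Y_i=\sum_K(P_\ell)_{iK}Z_K.$$
Let $\Sigma_J$ be the union of the affine hulls of all $s$-tuples of points $Z_K$ with $B_K^\ell\cap B_J^\ell\ne\emptyset$. It lies in at most $\Lambda^s$ hyperplanes of $\mathbb R^s$.

If $x\in B_J^\ell$ and $\varphi_i(x)\ne0$, every column $K$ used by row $i$ satisfies $x\in S_i^{\ell-1}\subset B_K^\ell$. The row has sum one and at most $s$ entries, so $Y_i\in\Sigma_J$.

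Put $\gamma=(4d\Lambda^{d+1})^{-1}$ and $\theta=\gamma/(8\Lambda^2)$. Let $F$ be the set of all $x$ such that, for some $J$, we have $x\in B_J^\ell$ and $\Phi x$ is within $\gamma$ of $\Sigma_J$. By Lemma 2.1,
$$|F|\le2d\gamma\Lambda^s\sum_J|B_J^\ell|\le|\Omega|/2.$$

Choose $x_i\in B_i^{\ell-1}$ and set $z=\sum_i(\Phi x_i)\varphi_i$. If $\varphi_i$ is nonzero somewhere outside $F$, then $|Y_i-\Phi x_i|\ge\gamma-\theta$. Moreover $\sum_i\varphi_i^2\ge1/\Lambda$ pointwise, since the $\varphi_i$ sum to one. Thus (R3) gives
$$\|y-z\|^2\ge\frac1\Lambda\sum_i|Y_i-\Phi x_i|^2\|\varphi_i\|^2\ge\frac{(\gamma-\theta)^2}{2\Lambda^2}|\Omega|.$$
On the other hand, $z(x)-\Phi x=\sum_i\Phi(x_i-x)\varphi_i(x)$. Bounded overlap and (R3) with $\mathbf v=\mathbf 1$ give
$$\|z-\Phi\|^2\le\Lambda\theta^2\sum_i\|\varphi_i\|^2\le\Lambda^2\theta^2|\Omega|.$$
By the triangle inequality, $\|y-\Phi\|\ge\gamma|\Omega|^{1/2}/(4\Lambda)$. ∎

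From now on, for $s\ge2$, let
$$k:=\lceil d/(s-1)\rceil.$$

**Lemma 4.4.** Let the hierarchy have cap $s$ with $2\le s\le d$. Let $p=2$, or let $p=k$ if the hierarchy is aligned. There is a constant $C_1>1$ such that
$$\ell<j\le\ell+p-1\ \text{ and }\ w_j\ge C_1H_\ell\quad\Longrightarrow\quad\operatorname{dist}(X,V_j)\gtrsim w_j|\Omega|^{1/2}.$$

*Proof.* Put $\Gamma=\sqrt d\,\Lambda/\theta$ and $C_1=2\Gamma^{p-1}$. For $p=2$, apply Lemma 4.3 with cap $d$ and $\Phi=X/w_j$.

In the aligned case, let $h_{r,\alpha}$ be the shortest side in direction $\alpha$ on level $r$, and set $T_r=w_j\Gamma^{r-j}$. For every $\alpha$ we have $h_{\ell,\alpha}<T_\ell$ and $h_{j,\alpha}\ge T_j$. Hence some $r\in\{\ell+1,\dots,j\}$ satisfies
$$h_{r-1,\alpha}<T_r/\Gamma,\qquad h_{r,\alpha}\ge T_r.$$
Since $d>(k-1)(s-1)$, one value of $r$ serves $s$ directions. Let $\Phi$ be the projection onto these coordinates, divided by $T_r$. Lemma 4.3 applies to $P_r$, and therefore
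$$\operatorname{dist}(X,V_j)\ge\operatorname{dist}(X,V_r)\gtrsim T_r|\Omega|^{1/2}\gtrsim w_j|\Omega|^{1/2}.\qquad∎$$

## 5 The Price of a Row Cap

The errors of Lemma 4.4 all concern the same function $X$. They therefore accumulate over the levels in its splitting.

**Theorem 5.1 (lower bound).** Consider a V-cycle for Problem 2.1 with smoothers satisfying (1), on a $\Lambda$-regular hierarchy with cap $s\ge2$. Then $\kappa\nu\gtrsim\rho^2$, and the following hold.

**(a)** If $s\le d$, then $\kappa\nu\gtrsim\min\{L\rho^2,\rho^4\}$.

**(b)** If the hierarchy is aligned, then $\kappa\nu\gtrsim\min\{L\rho^2,\rho^{2k}\}$.

**(c)** If $s\le d$, the hierarchy is isotropic and $\rho\ge\rho_0$, then $\kappa\nu\gtrsim L\rho^2$. Here $\rho_0$ depends only on $d$, $\Lambda$ and the mesh regularity.

*Proof.* Take $p=1$ for the first claim, $p=2$ for (a) and (c), and $p=k$ for (b). Call a level $1\le j<L$ *fast* if
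$$w_j\ge2\Delta_{j-1}\qquad\text{and}\qquad w_j\ge C_1H_{\max\{j-p+1,\,0\}}.$$
For $p=1$ we take $C_1=2$, and no level is fast. The first inequality implies $2\Delta_{j-1}\le\Delta_j\le2w_j$.

We begin by proving
$$\sum_{j\text{ fast}}(\Delta_j/\Delta_{j-1})^2\lesssim t^2. \tag{3}$$
Apply Lemma 4.1 to the components of $X$ and add the resulting sequences. This gives numbers $a_i$ with $\sum_ia_i^2\lesssim t^2|\Omega|$. With $\Delta_{-1}=0$ we have $w_i^2/\Delta_i\le2(\Delta_i-\Delta_{i-1})$. For fast $j$, Lemma 4.4 and the Cauchy–Schwarz inequality yield
$$\Delta_j^2|\Omega|\lesssim\Big(\sum_{i<j}w_ia_i\Big)^2\le\Big(\sum_{i<j}\frac{w_i^2}{\Delta_i}\Big)\sum_{i<j}\Delta_ia_i^2\le2\Delta_{j-1}\sum_{i<j}\Delta_ia_i^2.$$
Divide by $\Delta_{j-1}^2$ and sum over the fast levels. From one fast level to the next, $\Delta_{j-1}$ at least doubles. Hence $\sum_{j>i,\ j\text{ fast}}\Delta_i/\Delta_{j-1}\le2$ for every $i$, which proves (3).

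Now put
$$\sigma:=\max\{t^{1/p},\ t/\sqrt L\}\ge1.$$
We estimate $\Delta_{L-1}$ by descending from $j=L-1$ to $j=0$ according to three rules.

1. If $j$ is fast, pass to $j-1$.
2. If $w_j<2\Delta_{j-1}$, pass to $j-1$. Here $\Delta_j\le3\Delta_{j-1}$.
3. Otherwise pass to $\max\{j-p,0\}$. Here $\Delta_j\le2C_1H_{\max\{j-p+1,0\}}$. For $j\ge p$, Lemma 4.2 gives $\Delta_j\lesssim t\Delta_{j-p}\le\sigma^p\Delta_{j-p}$. For $j<p$ we get $\Delta_j\lesssim\Delta_0$.

Suppose the first rule is used $b\ge1$ times. By (3) and the inequality of arithmetic and geometric means, the corresponding ratios $\Delta_j/\Delta_{j-1}$ have product at most
$$(Ct^2/b)^{b/2}\le C^{b/2}\sigma^b(L/b)^{b/2}\le C^{b/2}\sigma^be^{L/2}.$$
Each of the other rules costs at most $C\sigma$ per level descended. Whether or not the first rule is used, we obtain $\Delta_{L-1}\le C^L\sigma^{L-1}$.

The sets $B_i^L$ cover $\Omega$, so $n\lesssim n_LH_L^d$. Lemma 4.2 and $t\le\sqrt L\,\sigma$ give
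$$\rho^L\lesssim H_L\lesssim t\Delta_{L-1}\le C^L\sigma^L.$$
Thus $\rho\lesssim\sigma$, which means $t^2\gtrsim\min\{\rho^{2p},L\rho^2\}$. This proves everything except (c).

In the isotropic case, the third rule has $\Delta_j\lesssim H_{j-1}\lesssim w_{j-1}\le\Delta_{j-1}$. We may then pass to $j-1$ at constant cost. The same argument gives $\rho\lesssim\max\{1,t/\sqrt L\}$, and (c) follows. ∎

The bounds are matched by coarsening at most $s-1$ directions at a time.

**Theorem 5.2 (upper bound).** Let $s\ge2$ and $\tau\ge2$ be integers. Let $L$ be a multiple of $k$ and $m$ a multiple of $\tau^{L/k}$. On the Kuhn mesh there is an aligned $\Lambda(d)$-regular hierarchy with cap $s$ and $\tau/2\le\rho^k\le\tau$. With Jacobi smoothing and a damping parameter depending only on $d$, it satisfies
$$\kappa\lesssim1+\rho^{2k}/\nu.$$

*Proof.* Divide the coordinates into $k$ groups of at most $s-1$ each. Give each group its own Kuhn mesh, initially of width one. The nodal values of the basis functions are products of hat functions, one from each group. Each prolongation is linear interpolation in one group and multiplies that group's mesh width by $\tau$. It has cap $s$. The groups are treated cyclically, so
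$$\rho^L=\frac{m+1}{m\tau^{-L/k}+1},$$
which gives the bounds on $\rho^k$.

Let $B_i^\ell$ be the box formed by the level-$\ell$ cells around the coarse vertex. Then (R1) and (R2) hold. On $V_0$, the $L^2$ norm is equivalent to the Euclidean norm of the nodal values. For the latter, the Gram matrix of the basis is a tensor product over the groups. Each factor is well conditioned because the Kuhn meshes are nested. This proves (R3), and together with $|\nabla\varphi_i^\ell|\lesssim1/w_\ell$ it gives
$$\|\mathbf v\|_{D_\ell}^2\lesssim w_\ell^{-2}\|v\|^2\qquad\forall v\in V_\ell. \tag{4}$$

The space $V_{\ell+1}$ contains the space reached at the end of the current round through the groups. That space has a mesh width $H\lesssim\tau w_\ell$ in all directions. It reproduces affine functions, and its basis functions have gradients $O(1/H)$. By the Bramble–Hilbert lemma it approximates every $z\in H^2(\Omega)$ with energy error $O(H|z|_2)$.

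The Neumann problem on a cube is $H^2$-regular. By duality, $\|v\|\lesssim H|v|_1$ for every $v\in V_\ell$ of mean zero that is $a$-orthogonal to $V_{\ell+1}$. Choose $\eta=\eta(d)$ with $M_\ell=\eta D_\ell\ge A_\ell$. By (4), all such $v$ satisfy
$$\|\mathbf v\|_{M_\ell}^2\le K|v|_1^2,\qquad K\lesssim\tau^2.$$
For symmetric $M_\ell\ge A_\ell$, this approximation property on all levels implies $\|E\|_a\le K/(K+2\nu)$. This is the theorem of Braess and Hackbusch [3], applied modulo constants. Hence $\kappa\le1+K/(2\nu)$. ∎

**Remark 5.1.** For $L\ge\rho^{2k-2}$, the two theorems determine the optimal order $1+\rho^{2k}/\nu$ among aligned regular hierarchies. If $k\le2$, in particular for $s\ge d$, they determine it among all regular hierarchies. The threshold in (c) cannot be omitted, since linear interpolation with mesh ratio two has cap two and is level-independent.

## 6 Truncation to Three Entries

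We now show that the energy of a single prolongation does not reveal the threshold $d+1$. Let $\hat A$ be the graph Laplacian of arbitrary edge weights $E^{ij}\ge0$. If $P$ has rows $p_i$, then
$$\operatorname{tr}(P^T\hat AP)=\sum_{\{i,j\}}E^{ij}|p_i-p_j|^2.$$

**Theorem 6.1 (truncation).** Let $P\mathbf 1=\mathbf 1$ and let $P$ have cap $q$. There is a nonnegative $P'$ with cap three and $P'\mathbf 1=\mathbf 1$, whose sparsity pattern is contained in that of $P$, such that
$$\operatorname{tr}(P'^T\hat AP')\le Cq\operatorname{tr}(P^T\hat AP).$$
The constant $C$ is absolute, and the order $q$ is optimal.

*Proof.* Draw an independent standard exponential variable $\xi_J$ for each column. For a row $p$, put $y_J=p_J^2/\xi_J$. Order these numbers as $y_{(1)}\ge y_{(2)}\ge\dots$, padding with zeros, and define
$$\Theta(p)_J=\frac{(y_J-y_{(4)})_+}{\sum_K(y_K-y_{(4)})_+}.$$
It suffices to prove that any two rows satisfy
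$$\mathbb E|\Theta(p_i)-\Theta(p_j)|^2\le Cq|p_i-p_j|^2. \tag{5}$$

Let $p$ move along the segment from $p_i$ to $p_j$ with velocity $\dot p=p_j-p_i$. It has sum one and at most $2q$ nonzero entries, so $|p|^2\ge1/(2q)$. If four positive $y_J$ coincide anywhere on the segment, their four variables $\xi_J$ lie in a fixed two-parameter set. This has probability zero. Hence $\Theta(p)$ is almost surely well defined and Lipschitz along the segment.

Fix a point of the segment at which no entry vanishes, ignoring entries that vanish identically. Almost surely the positive $y_J$ are distinct. We have $\dot y_J=2y_J\dot p_J/p_J$, and the denominator of $\Theta$ is at least $y_{(1)}-y_{(4)}$. Therefore
$$|\dot\Theta|^2\le C\sum_J\frac{\dot p_J^2}{p_J^2}W_J,\qquad W_J:=\mathbf 1_{\{y_J\ge y_{(4)}\}}\frac{y_J^2}{(y_{(1)}-y_{(4)})^2}. \tag{6}$$

Put $\lambda_J=p_J^2/|p|^2$. The times $T_J=\xi_J/\lambda_J$ are exponential clocks of total rate one. Let $T_{(1)},\dots,T_{(4)}$ be the first four, with missing clocks set to infinity. If $J$ is among them, then
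$$W_J^{1/2}\le\frac{T_{(1)}}{T_J}+\frac{T_{(1)}}{T_{(4)}-T_{(1)}}.$$
Given the order of the clocks, the waiting times are $e_r/\beta_r$. Here the $e_r$ are independent standard exponentials, $\beta_r\le1$ is the total rate still running, and $\beta_1=1$. Given the first $r-1$ clocks, a remaining clock $J$ is next with probability $\lambda_J/\beta_r$.

If $J$ is first, then $W_J\le(1+e_1/(e_2+e_3+e_4))^2$. This has finite mean because $\mathbb E(e_2+e_3+e_4)^{-2}=1/2$.

If $J$ has rank $r\in\{2,3,4\}$, put $z=e_r/\beta_r$ and $G=e_2+e_3+e_4-e_r$. Then
$$W_J\le\frac{2e_1^2}{(e_1+z)^2}+\frac{2e_1^2}{(G+z)^2}.$$
The density of $z$ is at most $\beta_r$, and $\mathbb EG^{-1}=1$. So the conditional mean of $W_J$ is at most $2\beta_r\mathbb E(e_1+e_1^2/G)=6\beta_r$.

Summing over the four ranks gives $\mathbb EW_J\le C\lambda_J$. By (6), $\mathbb E|\dot\Theta|^2\le C|\dot p|^2/|p|^2$, and integration along the segment proves (5).

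For optimality, take a cycle of length $3q$ with unit weights. Let the rows be the cyclic shifts of a vector of sum one proportional to $\min\{J,q+1-J\}_+$. The energy per edge is $O(q^{-3})$. After any truncation to cap three, rows at distance $q$ have disjoint supports and squared distance at least $2/3$. The mean energy per edge is then at least $2/(3q^2)$. ∎

**Corollary 6.1.** Let $\tau\ge2$ be an integer dividing $m$. On the Kuhn mesh, in any dimension $d\ge2$, there is an isotropic, aligned, $\Lambda(d)$-regular hierarchy with $L=1$, cap three and $\tau/2\le\rho\le\tau$. With Jacobi smoothing as in Theorem 5.2, it satisfies $\kappa\lesssim1+\rho^2/\nu$.

*Proof.* The translates by $\tau\mathbb Z^d$ of
$$\prod_\alpha\min\{1,(3/2-2|x_\alpha|/\tau)_+\}$$
form a partition of unity with cap $2^d$. Each has energy $O(\tau^{d-2})$. Apply Theorem 6.1 on the periodic grid $(\mathbb Z/3\tau\mathbb Z)^d$, repeat the weights periodically and restrict to $\Omega$.

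Each resulting $\varphi_J$ takes values in $[0,1]$, has support of diameter $O(\tau)$ and has energy $O(\tau^{d-2})$. Rows with a single entry are unchanged, so $\varphi_J=1$ at $\gtrsim\tau^d$ vertices. This gives (R3), and cubes give the other regularity properties.

Let $\bar u_J$ be the mean of $u$ on $B_J^1$ and put $v=\sum_J\bar u_J\varphi_J$. On a coarse cell, write $u-v=(u-c)-\sum_J(\bar u_J-c)\varphi_J$, where $c$ is the mean of $u$ on the surrounding patch. The Poincaré inequality on these patches yields
$$|u-v|_1^2+\tau^{-2}\|u-v\|^2\lesssim|u|_1^2.$$

The two-grid identity [8] reads $\kappa=\sup_u\inf_{v\in V_1}\|u-v\|_{\widetilde M}^2/|u|_1^2$, where $\widetilde M$ is the symmetrized smoother acting on fine coefficients. Since $x/(1-(1-x)^{2\nu})\le x+1/(2\nu)$ on $(0,1]$, we have $\widetilde M\le A_0+\eta D_0/(2\nu)$. The claim follows. ∎

## 7 The Auxiliary Smoothed Prolongation

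Four entries permit a level-independent V-cycle in three dimensions, but auxiliary smoothing need not produce one.

Take the Kuhn mesh with $d=3$ and $m+1=7\rho^L$, where $\rho\ge2$ is an integer. Let $T_\ell$ be the tentative prolongation for cubic agglomerates of $\rho^3$ vertices. Put
$$\hat A_0=A_0,\qquad\hat A_\ell=T_\ell^T\hat A_{\ell-1}T_\ell,\qquad P_\ell=(I-\omega\hat D_{\ell-1}^{-1}\hat A_{\ell-1})T_\ell,$$
where $\hat D_\ell$ is the diagonal of $\hat A_\ell$. This is [11, Definition 6.1] with every vertex treated as auxiliary and no neighbor filtered out. It has cap four.

**Theorem 7.1.** Let $0\le\omega\le1$ and $\mu=(1-\omega/3)^2+\omega^2/18$, so that $\mu\ge1/2$. For smoothers satisfying (1), this hierarchy has
$$\kappa\nu\ge c\,\rho^2(\rho\mu)^{L-1}$$
with an absolute constant $c>0$. The bound grows exponentially in $L$ unless $(\rho,\omega)=(2,1)$.

*Proof.* A vertex of level $\ell$ represents a cubic block of $\rho^{3\ell}$ mesh vertices. The nonzero nodal values of its basis function extend fewer than $\rho^\ell$ vertices beyond this block. Let $Q$ be the convex hull of the central block on level $L$.

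Consider a basis function $\varphi$ of level $\ell<L$ that does not vanish on $Q$. All blocks entering its construction avoid the boundary, so each has six equal edge weights. Let $g(x_1)$ be the sum of the nodal values of $\varphi$ over $x_2$ and $x_3$. Up to a shift, the first differences of $g$ have the generating function
$$\rho^{2\ell}(1-z^{\rho^\ell})F(z),\qquad F(z)=\prod_{j<\ell}\Big(1-\frac\omega3+\frac\omega6\big(z^{\rho^j}+z^{-\rho^j}\big)\Big).$$

Write $\|\cdot\|_2$ for the Euclidean norm of the coefficients. All factors of $F$ have nonnegative coefficients, so $\|F\|_2^2\ge\mu^\ell$. Also, $F$ and $z^{2\rho^\ell}F$ have disjoint supports, so
$$\sqrt2\,\|F\|_2=\|(1-z^{2\rho^\ell})F\|_2\le2\|(1-z^{\rho^\ell})F\|_2.$$
At most $9\rho^{2\ell}$ grid lines contribute to $g$. The Cauchy–Schwarz inequality therefore gives
$$|\varphi|_1^2\ge\rho^{2\ell}\mu^\ell/18.$$

The basis functions form a nonnegative partition of unity and have integrals $O(\rho^{3\ell})$. By Jensen's inequality, every $v\in V_\ell$ satisfies
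$$\|v\|_{L^2(Q)}^2\le\sum_i\mathbf v_i^2\int_Q\varphi_i^\ell\lesssim(\rho/\mu)^\ell\|\mathbf v\|_{D_\ell}^2.$$
Clément interpolation and Lemma 3.1 now yield
$$\operatorname{dist}_{L^2(Q)}(u,V_L)^2\lesssim(\rho/\mu)^{L-1}t^2|u|_1^2\qquad\forall u\in H^1(\Omega).$$
Since $\dim V_L\le343$, some nonzero combination $u$ of the first 344 Dirichlet eigenfunctions of $Q$, extended by zero, is $L^2$-orthogonal to $V_L$. It satisfies $|u|_1^2\lesssim\rho^{-2L}\|u\|^2$. Inserting it proves the claim. ∎

**Remark 7.1.** For $\rho=3$ and $\omega=2/3$, the bound is $\kappa\nu\gtrsim(17/9)^L\gtrsim n^{0.19}$. The implementation in [11] uses irregular agglomerates and takes some rows from the Galerkin matrices. Theorem 7.1 makes no claim about that hybrid.

## 8 Conclusions

For the scalar model problem on regular hierarchies, $d+1$ is the smallest row cap that permits a V-cycle of optimal order, uniformly in the coarsening ratio and the number of levels. With $d$ entries and many levels, the dependence on the coarsening ratio is squared. For $d\ge3$, this loss appears neither in two-level convergence nor in the energy of one prolongation.

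Several questions remain open. We do not know whether (R3) can be dropped, or whether the factor $L$ is sharp for intermediate numbers of levels. For two entries in three dimensions without alignment, our exponents are four from below and six from above. Finally, the results do not cover the matrix valued weights used for elasticity, where rotational degrees of freedom offer further ways of reproducing linear fields.
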